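\documentclass[a4paper,11pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\x}{\bm{x}}
\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\kk}{\bm{k}}
\newcommand{\tor}[1]{\left|#1\right|_{\mathbb{T}}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Genuine quantum advantages in perceptron storage capacity,\\ and a quantum algorithm for Kronecker's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perceptron with a sinusoidal activation function has a large storage capacity, but its output can be computed classically. We show that quantum resources matter when its weights have to be found. Our main result is a polynomial-time quantum algorithm for Kronecker's approximation problem with logarithms of integers. It steers the phases $t\ln a$ of the first $p$ primes $a$ close to arbitrary targets with a number $t$ of $O(p\log p)$ bits, whereas polynomial-time lattice reduction needs about $p^2$ bits. Consequently, a perceptron with $N$ weights and frequency $\lambda$ can be trained, on explicit patterns and with any labels, to a load of order $\log\lambda/\log N$, within a logarithmic factor of the optimum. For structureless patterns, the Learning With Errors assumption limits every efficient trainer to a load $O(\log N)$. If discrete logarithms are also classically hard, a second, cryptographic ensemble of patterns gives a provable exponential gap between the quantum and classical loads. As a by-product, extreme values of the Riemann zeta function at height $T$ can be located in quantum time polynomial in $\log T$.
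\end{abstract}

\tableofcontents

\section{Introduction and motivation}

A classical perceptron stores two random patterns per weight~\cite{cover,gardner}, and this number is the usual benchmark for quantum neurons. Some quantum models stay below it~\cite{bgm}, while replica computations place others above it~\cite{gratsea,urushibata}. Benatti, Gharahi, Gramegna, Mancini and Parisi~\cite{source} clarified the origin of such gains with a perceptron whose output is a sine of tunable frequency. Its capacity grows without bound with the frequency, at a cost in generalization~\cite{source2}. Since a classical neuron with the same activation function does equally well, they called this a \emph{pseudo} quantum advantage. They left open whether a genuine one exists, and named interference between perceptrons as a possible source.

A capacity computation tells us whether suitable weights exist. In order to use a memory, one must also find them. For the ordinary perceptron this is a linear program. For oscillating activation functions there is evidence of hardness, both from the geometry of the solution space with binary weights~\cite{swp} and from cryptography in the teacher--student setting~\cite{szb}. Already with one weight $t$, training means placing all the angles $tx^1,\dots,tx^p$ in prescribed arcs. This is the approximation problem of Kronecker's theorem. Its best known instance, where the $x^\mu$ are logarithms of primes, arises in the search for large values of the zeta function~\cite{bober}. The standard tool is lattice reduction~\cite{lll,otr}, which in polynomial time yields solutions with about $p^2$ bits.

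In this work we show that interference between perceptrons sharing a weight register solves this instance with $O(p\log p)$ bits (Theorem~\ref{th:kron}). By the usual estimates, lattice reduction takes exponential time to do so. The algorithm trains the perceptron of~\cite{source} almost to capacity on logarithmically encoded data (Theorem~\ref{th:store}), and it locates extreme values of the zeta function (Theorem~\ref{th:zeta}). These results are unconditional. Under standard cryptographic assumptions, we also prove that no efficient trainer comes near this load on generic patterns (Theorem~\ref{th:hard}), and that on a suitable ensemble quantum trainers reach an exponentially larger load than all efficient classical ones (Theorem~\ref{th:sep}). We do not prove classical hardness for the logarithmic patterns themselves. There, as for factoring, the speedup is over the known methods.

The quantum step is an instance of Regev's reduction~\cite{regev}, which turns a decoder into a sampler and underlies the algorithms of~\cite{clz,yz} and decoded quantum interferometry~\cite{dqi}. Our decoder is a real-variable version of those of Chor and Rivest~\cite{chor} and of Ducas and Pierrot~\cite{ducas}. The closest earlier result is due to Mazumder and Niroula~\cite{mpi}, who combine the same two ideas for discrete logarithms in a finite field and bound the expected value of a sum of cosines. Here the logarithms are real, and \emph{every} constraint is met, to any prescribed tolerance and for arbitrary targets. Distributions like the one that we sample appear, without an algorithm, in quantitative proofs of Kronecker's theorem~\cite{gonek} and in the resonance method~\cite{sound}.

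\section{Basic tools}

We first recall the perceptron of~\cite{source}. We then describe the training problem and its classical benchmarks, and state the assumptions needed for the lower bounds.

\subsection{The oscillating perceptron}

The perceptron rotates an output qubit by an angle proportional to $\w\cdot\x$, where $\x$ is the pattern and $\w\in\R^N$ is the vector of weights. The readout is
\begin{equation}
\langle\sigma_x\rangle_{\w,\x}=\sin(\vv\cdot\x),\qquad \vv=\lambda\,\frac{\w}{\|\w\|}.
\end{equation}
We work with $\vv$, whose norm is the frequency $\lambda$. A bound on the frequency is as good as a prescribed value, since one extra input that always vanishes absorbs the excess norm. We say that $\vv$ \emph{stores} the patterns $\x^1,\dots,\x^p$ with labels $\xi^\mu=\pm1$ and \emph{stability} $\kappa>0$ if
\begin{equation}
\xi^\mu\sin(\vv\cdot\x^\mu)\geq\kappa,\qquad \mu=1,\dots,p .
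\end{equation}
A single measurement then returns the correct label with probability at least $(1+\kappa)/2$. The \emph{load} is $\alpha=p/N$.

Unlike~\cite{source}, we let the frequency grow with $N$. Binary patterns see the weights only modulo $2\pi$, so we give each component $\ell$ bits:
\begin{equation}\label{eq:patterns}
\x=(d_1/q,\dots,d_N/q),\qquad d_i\in\{0,\dots,q-1\},\qquad q=2^\ell .
\end{equation}
At any frequency, the gate is then a product of $N\ell$ controlled rotations.

\subsection{The efficient storage problem}\label{sec:eff}

A \emph{trainer} is a polynomial-time algorithm, classical or quantum, that receives the patterns and labels as classical data and outputs $\vv$. We ask which loads a trainer can reach.

An upper limit comes from counting. Rounding each $v_i$ to the nearest multiple of $\kappa/N$ preserves the stored labels. Hence at most $(2\lambda N/\kappa+3)^N$ labelings can be stored at frequencies up to $\lambda$, and storing random labels requires
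\begin{equation}\label{eq:count}
\alpha\leq\log_2(2\lambda N/\kappa+3)+o(1).
\end{equation}

One long weight can be exchanged for $N$ short ones. To a number $y=\sum_{i=1}^Nd_iq^{-i}$ associate the pattern $\x(y)$ formed from its digits as in~\eqref{eq:patterns}. For $t\in\R$, let $v_i(t)/q$ be the representative of $tq^{-i}$ modulo $2\pi$ in $(-\pi,\pi]$. Since the $d_i$ are integers,
\begin{equation}\label{eq:digits}
\vv(t)\cdot\x(y)\equiv ty\pmod{2\pi},\qquad \|\vv(t)\|\leq\pi\sqrt N\,2^\ell .
\end{equation}

The classical benchmarks are as follows. Linear algebra fixes $N$ of the angles, which gives a load of order one. Lattice reduction with block size $k$~\cite{lll,schnorr} takes time exponential in $k$, and is expected to store $p$ patterns in about $p^2\log k/k$ bits. In polynomial time this gives $p\approx\sqrt{N\ell}$, again a bounded load if $\ell\le N^\omega$ with $\omega<1$. These estimates serve only for comparison, and no proof below uses them.

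\subsection{Computational assumptions}\label{sec:ass}

The following assumptions enter only in Theorems~\ref{th:hard} and~\ref{th:sep}. A quantity is \emph{negligible} if it decays faster than every inverse polynomial.

\emph{Learning With Errors (LWE).} Fix any $\omega<1$, and let $q=2^\ell$ with $200\log_2n\leq\ell\leq n^\omega$. Let $A$ be a uniform matrix over $\Z_q$ with $n$ columns and polynomially many rows, let $\bm s\in\Z_q^n$ be uniform, and let $\bm e$ have independent integer entries with weights $\rme^{-\pi x^2/n^2}$. The assumption is that no polynomial-time algorithm distinguishes $(A,A\bm s+\bm e)$ from a uniform pair with non-negligible advantage. It follows from the worst-case quantum hardness of approximating lattice problems within subexponential factors~\cite{regev,prs}. It implies the same statement with the entries of $\bm s$ distributed like those of $\bm e$~\cite{acps}.

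\emph{Discrete logarithms (DL).} No classical polynomial-time algorithm computes discrete logarithms modulo random $N$-bit primes with non-negligible probability. We use one consequence, the Blum--Micali generator~\cite{bm,goldreich}. It samples a string $h$ of at most $3N$ bits, consisting of the prime, the base and the last iterate of the exponential map, together with a string $S$ of any polynomial length. Classically, $(h,S)$ is indistinguishable from $h$ followed by an independent uniform string. On the other hand, Shor's algorithm~\cite{shor} computes $S$ from $h$.

\section{Quantum storage capacity}

We begin with one weight, where the mechanism is most visible, and then pass to the thermodynamic limit. We write $\tor{\theta}$ for the distance from $\theta$ to $2\pi\Z$.

\subsection{A single weight}

Integers $a_1,\dots,a_p\geq2$ are \emph{multiplicatively independent} if $\prod_\mu a_\mu^{k_\mu}\neq1$ for all nonzero $\kk\in\Z^p$. Distinct primes are an example. Kronecker's theorem says that the angles $t\ln a_\mu$ then come arbitrarily close to any targets. Our main result finds such a $t$, with a number of bits linear in the size of the data.

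\begin{theorem}\label{th:kron}
Let $a_1,\dots,a_p\in[2,2^b]$ be multiplicatively independent integers, with $b$ an integer. Let $\phi_1,\dots,\phi_p$ be rational multiples of $\pi$, let $\epsilon\in(0,1]$ be rational, and let $T\geq2^{750\,pb/\epsilon}$ be an integer. A quantum algorithm finds, in expected time polynomial in the length of these data, a rational $t\in[T,2T]$ such that
\begin{equation}\label{eq:kron}
\tor{t\ln a_\mu-\phi_\mu}\leq\epsilon,\qquad\mu=1,\dots,p .
\end{equation}
\end{theorem}

The proof is in Appendices~\ref{app:int} and~\ref{app:kron}; we have not optimized the constant. The idea is to prepare a state close to
\begin{equation}\label{eq:state}
\sum_t\prod_{\mu=1}^p f(t\ln a_\mu-\phi_\mu)\,\ket t,
\end{equation}
where $f$ is supported in a small arc. This is a coherent version of the Gardner volume, with one factor per pattern. One could feed a superposition of weights to $p$ perceptrons and post-select on correct outputs, but for random labels this succeeds with probability $2^{-p}$. Instead we prepare the Fourier transform of~\eqref{eq:state}. Each perceptron contributes a harmonic $k_\mu$, and the total frequency is
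\[
\sum_\mu k_\mu\ln a_\mu=\ln\prod_\mu a_\mu^{k_\mu}.
\]
The harmonics interfere only if the record of $\kk$ is erased. This can be done because the total frequency is the logarithm of a fraction, which a continued fraction expansion recovers, and which in turn determines $\kk$.

With $\phi_\mu=\xi^\mu\pi/2$, the neuron $\sin(t\ln a)$ thus stores any labels on the first $p$ primes in a weight of $O(p\log p)$ bits. According to Section~\ref{sec:eff}, lattice reduction would need a block size proportional to $p$.

\begin{remark}
Arbitrary distinct inputs $z_1,\dots,z_p\in\{0,\dots,2^m-1\}$, with $p\geq2$, become multiplicatively independent after a common shift. Put $a_\mu=a+z_\mu$, with $a$ a uniform integer in $[2^{b-2},2^{b-1})$. At most $O(2^b\rme^{-b/2m})$ integers up to $2^b$ have no prime factor above $2^m$~\cite[Theorem~III.5.1]{tenenbaum}. Hence, for some $b=O(m\log p)$, with probability at least $1/2$ every $a_\mu$ has such a factor. That factor divides no other $a_{\mu'}$, which proves independence.
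\end{remark}

\subsection{Many weights}

A \emph{logarithmic pattern} of an integer $a\in[2,2^b]$ is a pattern $\x(y)$ with $|y-b^{-1}\ln a|\leq2^{-N\ell}$. Its components are consecutive blocks of binary digits of the rescaled logarithm.

\begin{theorem}\label{th:store}
For every $\kappa\in(0,1)$ there are $c>0$ and a quantum trainer with the following property. Given logarithmic patterns of $p=\alpha N$ multiplicatively independent integers in $[2,2^b]$, with
\begin{equation}
\alpha\leq c\,\ell/b,
\end{equation}
and given arbitrary labels, it stores them all with stability $\kappa$, at frequency at most $\pi\sqrt N\,2^\ell$. Its expected running time is polynomial in $N\ell$.
\end{theorem}

\begin{proof}
Choose a rational $\epsilon\in(0,1/2)$ with $\cos3\epsilon\geq\kappa$, and put $c=\epsilon/754$. Then $N\ell\geq754\,pb/\epsilon$, and $a_\mu$ is recovered as the integer nearest to $\rme^{by_\mu}$. Apply Theorem~\ref{th:kron} with $\phi_\mu=\xi^\mu\pi/2$ and $T=2^{\lceil750pb/\epsilon\rceil}$, and take the weights $\vv(bt)$. By~\eqref{eq:digits}, the $\mu$-th angle is $bty_\mu$, which differs from $t\ln a_\mu$ by at most $2Tb\,2^{-N\ell}\leq\epsilon$. Rounding each weight towards zero by at most $\epsilon/N$ adds an error of at most $\epsilon$. Every angle is therefore within $3\epsilon$ of $\xi^\mu\pi/2$.
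\end{proof}

For the first $p$ primes and $\log_2N\leq\ell\leq N$, we have $b=O(\log N)$. The load is then of order $\log\lambda/\log N$, within a factor $O(\log N)$ of the limit~\eqref{eq:count}.

\subsection{Comparison with classical trainers}

In this subsection $N\to\infty$, $p$ is at most polynomial in $N$, and $200\log_2N\leq\ell\leq N^\omega$ for a fixed $\omega<1$. We first replace the digits of logarithms by random digits. The capacity stays large, but almost none of it can be used.

\begin{theorem}\label{th:hard}
Let the patterns~\eqref{eq:patterns} and the labels be independent and uniform.
\begin{enumerate}
\item[(i)] If $\alpha\leq\ell/10$, then with probability tending to one there exist weights storing them with stability $1/2$.
\item[(ii)] Assume LWE against classical (respectively, quantum) algorithms. If $\alpha\geq16\log_2N$, then every classical (respectively, quantum) trainer has negligible probability of storing them with stability $1/N$, whatever the frequency.
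\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:hard}, uses the lossy matrices of~\cite{gkpv}. A lattice-based hardness result for a different storage problem, the symmetric binary perceptron, was obtained in~\cite{vafa}.

\begin{remark}\label{rem:generic}
Take $\ell=\lfloor N^\omega\rfloor$ and $p=\lceil16N\log_2N\rceil$. Suppose that an algorithm, given uniform $y_\mu\in[0,1)$ and uniform labels, finds $|t|\leq2^{N\ell}/4$ with $\xi^\mu\sin(ty_\mu)\geq1/2$ for all $\mu$. Truncating $y_\mu$ to $N\ell$ bits and using~\eqref{eq:digits} then contradicts (ii). Thus, under LWE, generic real inputs require $p^{2-o(1)}$ bits, and the exponent of lattice reduction is optimal for them. A classical competitor to Theorem~\ref{th:kron} would have to exploit the special form of its inputs.
\end{remark}

For structured patterns, a gap against \emph{all} classical trainers can be proved. We use an ensemble built for this purpose, in the spirit of the cryptographic separations of learning theory~\cite{servedio}.

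\begin{theorem}\label{th:sep}
Assume LWE and DL against classical algorithms, and let $N$ be odd. There is an efficiently samplable distribution over lists of $p=\frac{N-1}{2}\lfloor\ell/4\rfloor$ patterns~\eqref{eq:patterns} such that, for independent uniform labels and up to negligible probability:
\begin{enumerate}
\item[(i)] a quantum trainer stores all $p$ patterns with stability $1/2$;
\item[(ii)] every classical trainer fails to store even the first $\lceil16N\log_2N\rceil$ of them with stability $1/N$.
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:hard}. For $\ell=\lfloor N^\omega\rfloor$, the quantum load is about $N^\omega/8$, a constant fraction of~\eqref{eq:count}, while classical trainers fail at load $16\log_2N$. Both sides use the same activation function and the same classical data, so this advantage cannot be emulated in the sense of~\cite{source}.

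\subsection{Extreme values of the zeta function}

Aligning the angles of the small primes makes the first factors of the Euler product large. In Appendix~\ref{app:zeta} we show that, for the $t$ produced by our algorithm, the remaining primes do not spoil this. Below, $\gamma$ is Euler's constant.

\begin{theorem}\label{th:zeta}
Fix $\sigma\in(1/2,1]$. A quantum algorithm with expected running time polynomial in $\log T$ outputs $t\in[T,2T]$ such that, with probability tending to one as $T\to\infty$,
\begin{align}
\ln|\zeta(\sigma+\ii t)|&\geq c_\sigma\frac{(\ln T)^{1-\sigma}}{\ln\ln T}&&\text{if }\sigma<1,\label{eq:z1}\\
|\zeta(1+\ii t)|&\geq(\rme^\gamma-o(1))\ln\ln T&&\text{if }\sigma=1,\label{eq:z2}
\end{align}
where $c_\sigma>0$. On the same event, $|\zeta(\frac12+\ii u)|\geq\frac12|\zeta(\sigma+\ii t)|$ for some $u$ with $|u-t|\leq\sqrt{\ln T}$.
\end{theorem}

Values of this size have long been known to exist; what is new is that they can be found. The bound~\eqref{eq:z2} is asymptotically the maximum conjectured by Littlewood (see~\cite{gs}), and~\eqref{eq:z1} is within a factor $O((\ln\ln T)^{1-\sigma})$ of the one conjectured by Montgomery~\cite{montgomery}. Polynomial-time lattice reduction aligns only about $\sqrt{\ln T}$ primes, which heuristically halves the exponent in~\eqref{eq:z1} and the constant in~\eqref{eq:z2}.

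\section{Conclusions and outlook}

Reading an oscillating perceptron is a classical task, but writing into it need not be. Under LWE, no efficient trainer can use more than a small part of its capacity on structureless patterns. On logarithmic patterns, a quantum trainer uses all of it up to a logarithmic factor, and on the ensemble of Theorem~\ref{th:sep} it provably outperforms every classical trainer under the stated assumptions. These results concern the training of a given neuron at high frequency. They do not compare it with other kinds of memory, and they leave open whether quantum training helps at fixed frequency.

The main open problem is to derive the classical hardness of the logarithmic instance from a standard assumption, or else to find a classical algorithm for it. It is also natural to ask whether the factor $b$ in Theorem~\ref{th:store} can be removed. Finally, Lemma~\ref{lem:int} applies to any inputs whose short integer combinations can be decoded. The angles $\arctan a$, which are logarithms of algebraic numbers up to a constant factor, are natural candidates.

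\appendix

\section{The interference lemma}\label{app:int}

Norms $\|\cdot\|$ of functions are $L^2$ norms for the uniform probability measure on $(\R/2\pi\Z)^n$. Let $B_R=\{\kk\in\Z^n:\|\kk\|_1\leq R\}$, so that
\begin{equation}\label{eq:ball}
|B_R|\leq2^n\binom{R+n}{n}\leq\big(2\rme(1+R/n)\big)^n .
\end{equation}
Given a power of two $K$, a vector $\bm\nu\in\Z^n$ and efficiently computable phases $\bm\psi\in\R^n$, set
\[
\bm\theta(j)=2\pi j\bm\nu/K+\bm\psi,\qquad j\in\Z_K .
\]
Suppose that the map $\kk\mapsto\kk\cdot\bm\nu\bmod K$ is injective on $B_{2R}$. Orthogonality of the characters of $\Z_K$ then gives
\begin{equation}\label{eq:parseval}
\|G\|_K^2:=\frac1K\sum_{j\in\Z_K}|G(\bm\theta(j))|^2=\|G\|^2
\end{equation}
for every trigonometric polynomial $G$ with frequencies in $B_{2R}$. We use the notation $\|\cdot\|_K$ for other functions too.

\begin{lemma}\label{lem:int}
Let $0<\delta\leq1$ and $R=\lceil30n/\delta\rceil$, and suppose that $\kk\mapsto\kk\cdot\bm\nu\bmod K$ is injective on $B_{2R}$. There is a trigonometric polynomial $F$, with frequencies in $B_R$ and $\|F\|=1$, such that the probability distribution $P(j)=|F(\bm\theta(j))|^2/K$ has the following properties.
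\begin{enumerate}
\item[(i)] With probability at least $0.69$, $\tor{\theta_\mu(j)}\leq\delta$ for all $\mu$.
\item[(ii)] $P(j)\leq(200/\delta)^n/K$ for all $j$.
\item[(iii)] Given a deterministic algorithm that inverts the map on $B_R$, a quantum computer samples $P$, within total variation distance $\varepsilon$, in time polynomial in $R$, $\log K$, $\log(1/\varepsilon)$ and the running time of that algorithm.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[-\pi,\pi]$, let $f(\theta)=\sqrt{4\pi/\delta}\,\cos(\pi\theta/\delta)$ for $|\theta|\leq\delta/2$, and $f(\theta)=0$ otherwise. Its Fourier coefficients $c_k$ are real and satisfy
\[
\sum_kc_k^2=\|f\|^2=1,\qquad\sum_kk^2c_k^2=\|f'\|^2=s^2,\qquad s:=\pi/\delta .
\]
Let $H(\bm\theta)=\prod_\mu f(\theta_\mu)$, and let $H_R$ be the part of its Fourier series with frequencies in $B_R$. If the $k_\mu$ are independent with law $c_k^2$, then $\|\kk\|_1$ has mean at most $ns$ and variance at most $ns^2$. Since $R\geq9ns$, Chebyshev's inequality gives
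\begin{equation}\label{eq:eta}
\eta^2:=\|H-H_R\|^2=\Pr(\|\kk\|_1>R)\leq\frac1{64n}.
\end{equation}
We take $F=H_R/\|H_R\|$. By~\eqref{eq:parseval}, $P$ is a probability distribution.

(i) Let $\chi$ be the periodic function equal to $0$ for $\tor\theta\leq\delta/2$, equal to $1$ for $\tor\theta\geq\delta$, and linear in between. Then $\|\chi'\|^2=2/(\pi\delta)$. Let $g$ be its Fourier sum of order $R$. By the Cauchy--Schwarz inequality,
\[
\rho:=\sup|g-\chi|\leq\sum_{|k|>R}|\hat\chi_k|\leq\sqrt{2/R}\,\|\chi'\|\leq\frac{0.21}{\sqrt n}.
\]
Write $\chi_\mu=\chi(\theta_\mu)$ and $g_\mu=g(\theta_\mu)$. The frequencies of $g_\mu H_R$ lie in $B_{2R}$, and $\|H_R\|_K=\|H_R\|\leq1$. Hence~\eqref{eq:parseval} yields
\[
\|\chi_\mu H_R\|_K\leq\|g_\mu H_R\|_K+\rho=\|g_\mu H_R\|+\rho\leq\|\chi_\mu H_R\|+2\rho\leq\eta+2\rho .
\]
The last step uses $\chi_\mu H=0$ and $|\chi_\mu|\le1$. The probability that some $\tor{\theta_\mu(j)}$ exceeds $\delta$ is therefore at most
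\[
\sum_\mu\frac{\|\chi_\mu H_R\|_K^2}{\|H_R\|^2}\leq\frac{n(\eta+2\rho)^2}{1-\eta^2}\leq\frac{64}{63}\,(0.545)^2<0.31 .
\]

(ii) By the Cauchy--Schwarz inequality, $|F|^2\leq|B_R|$. Now use~\eqref{eq:ball} and $1+R/n\leq32/\delta$.

(iii) Prepare the $\mu$-th register in the state proportional to $\sum_{|k|\leq R}c_k\rme^{\ii k\psi_\mu}\ket k$. It has dimension $2R+1$ and explicit amplitudes. Measure whether $\|\kk\|_1\leq R$, and start again if not. By~\eqref{eq:eta}, each attempt succeeds with probability at least $63/64$. Compute $\kk\cdot\bm\nu\bmod K$ in a new register, erase $\kk$ by running the inverse map reversibly, and apply the quantum Fourier transform over $\Z_K$:
\[
\sum_{\kk\in B_R}\hat F_{\kk}\rme^{\ii\kk\cdot\bm\psi}\ket{\kk}\ \mapsto\ \sum_{\kk\in B_R}\hat F_{\kk}\rme^{\ii\kk\cdot\bm\psi}\ket{\kk\cdot\bm\nu}\ \mapsto\ \frac1{\sqrt K}\sum_jF(\bm\theta(j))\ket j .
\]
Measuring $j$ samples $P$. The state preparation and the Fourier transform can be approximated within $\varepsilon$ at a cost polynomial in $\log(1/\varepsilon)$.
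\end{proof}

\section{Proof of Theorem~\ref{th:kron}}\label{app:kron}

\subsection{Decoding by continued fractions}

We add a coordinate $\mu=0$, whose constraint will confine $t$ to $[T,2T]$.

\begin{lemma}\label{lem:dec}
Let $a_1,\dots,a_p\in[2,2^b]$ be multiplicatively independent. Let $R\geq1$, $T$ and $K$ be integers with $T\geq64RQ$ and $K\geq T^2$, where $Q=2^{2Rb}$. Put $\nu_0=1$, and let $\nu_\mu$ be integers such that
\[
\beta_\mu:=T\ln a_\mu-\nu_\mu\in[-1,1],\qquad\mu=1,\dots,p.
\]
Then $\kk\mapsto\kk\cdot\bm\nu\bmod K$ is injective on $B_{2R}\subset\Z^{p+1}$, and it can be inverted there in deterministic time polynomial in $p$ and $\log K$.
\end{lemma}

\begin{proof}
Let $\kk\in B_{2R}$ and $m=\kk\cdot\bm\nu$. Since $|m|\leq2R(Tb+1)<K/2$, the residue of $m$ determines $m$. Write $r=\prod_{\mu\geq1}a_\mu^{k_\mu}=u_1/u_2$ in lowest terms. Then $u_1u_2\leq Q$ and
\[
|m/T-\ln r|\leq2R/T\leq1/(32Q).
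\]
From $m$, compute a rational $\tilde r>0$ with $|\ln\tilde r-m/T|\leq1/(32Q)$. It follows that
\begin{equation}\label{eq:close}
|\tilde r/r-1|\leq1/(8Q).
\end{equation}

Only one positive fraction with $u_1u_2\leq Q$ satisfies~\eqref{eq:close}. Indeed, for two distinct fractions of this size, the integers $u_1u_2'$ and $u_1'u_2$ are distinct and their product is at most $Q^2$. The smaller is then at most $Q$, so the larger fraction is at least $1+1/Q$ times the smaller. But~\eqref{eq:close} bounds this ratio by $(8Q+1)/(8Q-1)<1+1/Q$.

Moreover, $|\tilde r-r|\leq u_1/(8Qu_2)\leq1/(8u_2^2)$. By Legendre's criterion, $r$ is a convergent of the continued fraction of $\tilde r$. We find it by testing each convergent against $u_1u_2\leq Q$ and~\eqref{eq:close}.

Finally, factor refinement~\cite{bds} expresses $a_1,\dots,a_p,u_1,u_2$, in polynomial time, as products of powers of pairwise coprime integers. Comparing exponents in $r=\prod_\mu a_\mu^{k_\mu}$ gives a linear system for $k_1,\dots,k_p$, which has a unique solution by multiplicative independence. Then $k_0=m-\sum_{\mu\geq1}k_\mu\nu_\mu$.
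\end{proof}

\subsection{The algorithm}

Take $n=p+1$, $\delta=\epsilon/4$ and $R=\lceil30n/\delta\rceil$. Then $240\leq R\leq241p/\epsilon$, so that $64RQ\leq2^{3Rb}\leq T$. Let $K$ be the least power of two with $K\geq T^2$, choose $\bm\nu$ as in Lemma~\ref{lem:dec}, and set
\[
\psi_0=0,\qquad\psi_\mu=\tfrac32T\ln a_\mu-\phi_\mu\quad(\mu\geq1).
\]
By Lemmas~\ref{lem:int} and~\ref{lem:dec}, we can sample $j$ from $P$ in polynomial time, with error $1/T$. Represent $j$ in $(-K/2,K/2]$, so that $\theta_0(j)=2\pi j/K\in(-\pi,\pi]$, and put $t_j=T\big(\frac32+\theta_0(j)\big)$. Then
\begin{equation}\label{eq:phase}
t_j\ln a_\mu-\phi_\mu=\theta_\mu(j)+\beta_\mu\theta_0(j).
\end{equation}
By Lemma~\ref{lem:int}(i), with probability at least $2/3$ we have $|\theta_0|\leq1/4$, and all the angles~\eqref{eq:phase} are within $2\delta=\epsilon/2$ of $2\pi\Z$.

Apply a numerical test that accepts $j$ in this case, and that rejects it unless $|\theta_0|\leq1/3$ and all the angles are within $3\epsilon/4$ of $2\pi\Z$. Repeat until a sample is accepted, which takes at most $3/2$ rounds on average. Output a rational $t$ with $|t-t_j|\leq1/T$. It lies in $[T,2T]$, and it satisfies~\eqref{eq:kron} because $b/T\leq\epsilon/4$. \qed

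\section{Proofs of Theorems~\ref{th:hard} and~\ref{th:sep}}\label{app:hard}

\subsection{Existence of solutions}

Uniform patterns can be written as $\x(\nu_\mu/K)$, with $K=2^{N\ell}$ and $\bm\nu$ uniform in $\{0,\dots,K-1\}^p$. Take $n=p$, $\delta=1$ and $R=30p$ in Lemma~\ref{lem:int}. If injectivity fails, then $\kk\cdot\bm\nu\equiv0\pmod K$ for some nonzero $\kk\in B_{4R}$. For each such $\kk$, this has probability at most $4R/K$. By~\eqref{eq:ball}, injectivity fails with probability at most $120p\cdot658^p\,2^{-N\ell}$, which tends to zero for $p\leq N\ell/10$.

When injectivity holds, Lemma~\ref{lem:int}(i) with $\psi_\mu=-\xi^\mu\pi/2$ provides a $j$ such that every angle $2\pi j\nu_\mu/K$ is within $1$ of $\xi^\mu\pi/2$ modulo $2\pi$. By~\eqref{eq:digits}, the weights $\vv(2\pi j)$ have stability $\cos1>1/2$. This proves Theorem~\ref{th:hard}(i).

\subsection{Hardness of training}\label{app:lossy}

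Let $p_0=\lceil16N\log_2N\rceil\leq p$. Given the output of a trainer, apply a numerical test that accepts if the first $p_0$ patterns are stored with stability $1/N$, and rejects unless they are stored with stability $1/(2N)$. We prove the following claim, which contains Theorem~\ref{th:hard}(ii).

\medskip
\noindent\emph{Claim.} Suppose that the labels and the first $N-1$ components of the patterns are independent and uniform. Let the last components be independent of these, with any efficiently samplable joint law. Then the test accepts with negligible probability.
\medskip

Choose one uniform $(N-1)\times(N-1)$ matrix $A$ over $\Z_q$, and replace the first $N-1$ digits of the $\mu$-th pattern by
\[
A\bm s^\mu+\bm e^\mu\bmod q,
\]
where all the entries of $\bm s^\mu$ and $\bm e^\mu$ are independent LWE errors. We make this replacement one pattern at a time. By LWE with short secrets, the acceptance probability changes negligibly. Except with negligible probability, all these entries are at most $N^2$ in absolute value. Fix such patterns.

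For any $\vv\in\R^N$, write $\vv/2\pi=\bm m+\bm u$ with $\bm m\in\Z^N$ and $\bm u\in[0,1)^N$. Let $\bm m'$ consist of the first $N-1$ entries of $\bm m$, and let $\bm y$ and $\bm z$ be the vectors of fractional parts of $A^{\mathsf T}\bm m'/q$ and $\bm m'/q$. Then
\[
\frac{\vv\cdot\x^\mu}{2\pi}\equiv\bm y\cdot\bm s^\mu+\bm z\cdot\bm e^\mu+\bm u\cdot\x^\mu+m_Nx_N^\mu\pmod1 .
\]
Thus the angles depend on $\vv$ only through $m_N\bmod q$ and at most $3N$ numbers in $[0,1)$. Round these numbers down to multiples of $N^{-5}$. Each angle changes by at most $6\pi/N^2$, which is less than $1/(2N)$ for large $N$.

Hence, if the test accepts, the rounded numbers and $m_N\bmod q$ determine the first $p_0$ labels. At most $qN^{15N}$ labelings can arise in this way. The labels are uniform and independent of the patterns, so the test accepts with probability at most $qN^{15N}2^{-p_0}\leq(2/N)^N$. \qed

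\subsection{The separating ensemble}

We hide Vapnik's construction for shattering points with a sine~\cite{vapnik} behind a trapdoor of the type used in~\cite{mp}. Let $N=2n+1$ and $J=\lfloor\ell/4\rfloor$. Index the $p=nJ$ patterns by pairs $(i,j)$ with $1\leq i\leq n$ and $1\leq j\leq J$. Let $G$ be the $p\times n$ matrix whose row $(i,j)$ has the entry $q4^{-j}$ in column $i$ and zeros elsewhere.

Sample $(h,S)$ as in Section~\ref{sec:ass}. Read $S$ as an $n\times n$ matrix over $\Z_q$, and write $h$, padded with zeros, as a column of $p$ digits. Let $A$ be a uniform $p\times n$ matrix over $\Z_q$, and let $E$ be a $p\times n$ matrix of LWE errors. The digits of the patterns are the rows of
\[
\big(\,A\ \big|\ AS+E+G\ \big|\ h\,\big)\bmod q .
\]

(i) The quantum trainer reads $h$ and computes $S$ with Shor's algorithm. For each $i$, it chooses an integer $0\le k_i<4^J$ such that $k_i4^{-j}$ is within $1/8$ of $\xi^{(i,j)}/4$ modulo one, for all $j\leq J$. This is done in base four, starting from the last digit: the $j$-th digit shifts $k_i4^{-j}$ by any multiple of $1/4$, and it does not affect the earlier conditions. For the weights $\vv=2\pi(-S\kk,\kk,0)$, reduced modulo $2\pi q$,
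\[
\frac{\vv\cdot\x^{(i,j)}}{2\pi}\equiv k_i4^{-j}+\frac{(E\kk)_{(i,j)}}{q}\pmod1 .
\]
Except with negligible probability, the entries of $E$ are at most $N^2$ in absolute value, and the last term is at most $N^3/\sqrt q=o(1)$. The stability is at least $\cos(\pi/4)-o(1)$, and it exceeds $1/2$ after rounding the weights.

(ii) Consider a classical trainer followed by the test of Appendix~\ref{app:lossy}. By DL, replacing $S$ with a uniform matrix independent of $h$ changes the acceptance probability negligibly. By LWE, the same holds when we next replace $AS+E$, column by column, with a uniform matrix. The first $N-1$ components are now uniform and independent of the last ones, so the Claim applies. \qed

\section{Proof of Theorem~\ref{th:zeta}}\label{app:zeta}

In this appendix $r$ runs over primes, and implied constants may depend on $\sigma$. Put $L=\ln T$ and $z=L^{8/(\sigma-1/2)}$. By~\cite[Lemma~2.2]{gs}, with $\Lambda$ the von Mangoldt function,
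\[
\ln\zeta(\sigma+\ii t)=\sum_{2\leq m\leq z}\frac{\Lambda(m)}{m^{\sigma+\ii t}\ln m}+O\big(z^{(1/2-\sigma)/2}L^3\big)
\]
for all $t\in(T,2T)$ outside a set $\mathcal E$ of measure $O(T^{5/4-\sigma/2}zL^5)$. The error term is $O(1/L)$, and $|\mathcal E|\leq T^{1-c}$ for some $c>0$ and large $T$. The sum of $r^{-k\sigma}$ over all primes and all $k\geq2$ converges, so
\begin{equation}\label{eq:euler}
\zeta(\sigma+\ii t)=(1+o(1))\,Z(t),\qquad Z(t):=\prod_{r\leq z}(1-r^{-\sigma-\ii t})^{-1},\qquad t\in(T,2T)\setminus\mathcal E .
\end{equation}

Let $\epsilon=1$ if $\sigma<1$, and $\epsilon=1/\lceil\ln L\rceil$ if $\sigma=1$. Put $b=\lceil\log_2z\rceil$ and $p=\lfloor\epsilon\log_2T/(750b)\rfloor$. Run the algorithm of Appendix~\ref{app:kron} on the first $p$ primes, with all $\phi_\mu=0$. We have $p\asymp\epsilon L/\ln L$, and the $p$-th prime is $y\asymp\epsilon L$. Up to an error $O(1/T)$, the law of the accepted index $j$ is at most $\frac32P$. We may therefore discard events of $P$-probability $o(1)$.

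\medskip
\emph{The exceptional set.} The points $t_j$ have spacing $\tau=2\pi T/K=O(1/T)$. At most $|\mathcal E|/\tau$ of the intervals $[t_j,t_j+\tau)$ are contained in $\mathcal E$. By Lemma~\ref{lem:int}(ii), their total probability is at most
\[
(800/\epsilon)^{p+1}\frac{|\mathcal E|}{2\pi T}=T^{o(1)}\,\frac{|\mathcal E|}{T}=o(1).
\]
For any other accepted $j$, formula~\eqref{eq:euler} holds at a point within $O(1/T)$ of both $t_j$ and the output $t$. At these heights $\zeta'=O(T^{1/2})$, while the derivative of $\ln Z$ is at most polynomial in $L$. Hence
\[
\zeta(\sigma+\ii t)=(1+o(1))\,Z(t_j)+o(1).
\]

\emph{The primes $y<r\leq z$.} Extend $\bm\nu$, $\bm\psi$ and $\bm\beta$ to these primes by the same formulas, keeping $R$, $T$ and $K$ fixed. The inequalities required in Lemma~\ref{lem:dec} do not involve the number of inputs. Thus~\eqref{eq:parseval} and~\eqref{eq:phase} hold for the extended vectors. For $m\geq0$, let
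\[
\Sigma_m(\bm\theta)=\sum_{y<r\leq z}\beta_r^m\,r^{-\sigma}\rme^{\ii\theta_r}.
\]
The product $F\Sigma_m$ has frequencies in $B_{R+1}$, and its two factors depend on disjoint sets of variables. By~\eqref{eq:parseval},
\[
\sum_jP(j)\,|\Sigma_m(\bm\theta(j))|^2=\|F\|^2\|\Sigma_m\|^2\leq\sum_{r>y}r^{-2\sigma}=o(1),
\]
uniformly in $m$. By~\eqref{eq:phase}, $r^{\ii t_j}=\rme^{\ii\theta_r(j)}\rme^{\ii\beta_r\theta_0(j)}$ with $|\theta_0|\leq\pi$. Expanding the second exponential gives
\[
\Big|\sum_{y<r\leq z}r^{-\sigma+\ii t_j}\Big|\leq\sum_{m\geq0}\frac{\pi^m}{m!}\,|\Sigma_m(\bm\theta(j))| ,
\]
and the right-hand side has mean $o(1)$ under $P$. The higher powers of these primes contribute $O(\sum_{r>y}r^{-2\sigma})$ to $\ln Z$. With probability tending to one, these primes therefore contribute a factor $1+o(1)$ to $Z(t_j)$.

\medskip
\emph{The primes $r\leq y$.} For accepted $j$ we have $\tor{t_j\ln r}\leq\epsilon$. If $\sigma<1$, these primes contribute to $\ln|Z(t_j)|$ at least
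\[
\cos(1)\sum_{r\leq y}r^{-\sigma}-O(1)\geq\tfrac12\,p\,y^{-\sigma}-O(1),
\]
which is of order $L^{1-\sigma}/\ln L$. This proves~\eqref{eq:z1}. If $\sigma=1$, use the inequality $|1-\rme^{\ii\theta}/r|^2\leq(1-1/r)^2(1+4\epsilon^2/r)$, valid for $|\theta|\leq\epsilon$. By Mertens' theorems, these primes contribute to $|Z(t_j)|$ a factor of at least
\[
\exp\Big(-2\epsilon^2\sum_{r\leq y}\frac1r\Big)\prod_{r\leq y}\Big(1-\frac1r\Big)^{-1}=(\rme^\gamma+o(1))\ln y .
\]
Since $\ln y\sim\ln L$, this proves~\eqref{eq:z2}.

\medskip
\emph{The critical line.} Let $s_0=\sigma+\ii t$, and apply the maximum principle to $\zeta(s)\rme^{(s-s_0)^2}$ on the rectangle $\frac12\leq\mathrm{Re}\,s\leq2$, $|\mathrm{Im}\,s-t|\leq\sqrt L$. This function is bounded on the right side. It is also bounded on the horizontal sides, where $\zeta=O(T^{1/2})$ and the exponential is $O(1/T)$. Its modulus at $s_0$ tends to infinity, so the maximum is attained on the left side. There the exponential has modulus at most $\rme^{1/4}<2$, which proves the last assertion. \qed

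\end{document}
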